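# Second-order Methods for Experts Must Remember the Order of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hedge and Follow the Leader are *order-blind*: shuffling the past losses does not change their next prediction. Squint and AdaHedge, whose regret scales with the variance of their own play, are not. We ask whether an order-blind strategy can match their guarantees, and show that it cannot.

For $K$ experts and $T$ rounds, Squint's bound multiplies the variance by an overhead of order $\ln K+\ln\ln T$. For order-blind strategies the optimal overhead is $\Theta(\ln^2T)$ with two experts. With $K$ experts and a long horizon it is, up to powers of $\ln T$, linear in $K$ for losses in $\{0,1\}$ and exponential in $K$ for losses in $\{0,\frac12,1\}$. The lower bounds hold for arbitrary functions of the multiset of past losses. The upper bounds are attained by a Gaussian bootstrap and by a new regularized leader.

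## 1. Introduction

In the hedge setting (Freund and Schapire, 1997) a learner faces $K$ experts for $T$ rounds. In round $t$ it commits to a distribution $w_t$ on the experts, sees losses $\ell_t\in[0,1]^K$, and pays $w_t^\top\ell_t$. Its excess loss over expert $k$ is $r_t^k=w_t^\top\ell_t-\ell_t^k$, and its regret is $R_T^k=\sum_t r_t^k$.

Hedge has regret $O(\sqrt{T\ln K})$. The Squint strategy of Koolen and van Erven (2015) unites two refinements of this bound. Quantile bounds reduce $\ln K$ when many experts are good. Second-order bounds replace $T$ by $V_T^k=\sum_t(r_t^k)^2$:

$$R_T^k\le\sqrt{C\,V_T^k}+C\qquad\text{for every expert }k.\tag{1}$$

We call $C$ the *overhead*. With a uniform prior on experts, Squint has $C=O(\ln K+\ln\ln T)$.

Koolen and van Erven note that Squint does not depend on the horizon and ignores rounds with zero loss. It lacks a third invariance, which Hedge has. Call a strategy *order-blind* if its prediction depends only on the multiset of past loss vectors. Such strategies are the batch rules of statistics, retrained in each round. They include penalized empirical risk minimization, Gibbs posteriors and bagging, with any tuning that treats the sample symmetrically. Squint is not among them, because its weights use $V_t^k$, which records its own earlier play.

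Order-blind strategies can exploit several kinds of easy data. They attain quantile bounds (Negrea et al., 2021), small-loss bounds (Hutter and Poland, 2005), and constant regret on stochastic data with a gap (Mourtada and Gaïffas, 2019). So is Squint's feedback a convenience of its construction, or does (1) require it?

**First Contribution.** For losses in $\{0,1\}$, following the leader on a Gaussian bootstrap sample satisfies (1) with $C=O(K\ln^2T)$. Every order-blind strategy needs $C=\Omega(\ln^2T)$, and also $C=\Omega(K)$ once $T$ exceeds a power of $K$. The upper bound and the $\Omega(K)$ lower bound hold as well for the variance used by AdaHedge, with losses in $[0,1]$.

**Second Contribution.** A third loss value, as arises when experts may abstain, makes the price exponential. For losses in $\{0,\frac12,1\}$ the least order-blind overhead satisfies

$$\ln C=\Theta\big(\min\{K+\ln\ln T,\ \ln T\}\big).\tag{2}$$

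In particular, with $\lceil\log_2T\rceil$ experts every order-blind strategy has overhead polynomial in $T$, whereas Squint has $O(\ln\ln T)$.

The table collects the bounds, omitting constant factors.

| Setting | Squint | Order-blind lower bound | Order-blind upper bound |
|---|---|---|---|
| two experts | $\ln\ln T$ | $\ln^2T$ | $\ln^2T$ |
| losses in $\{0,1\}$ | $\ln(K\ln T)$ | $\min\{K,T^{1/40}\}$ | $K\ln^2T$ |
| losses in $\{0,\frac12,1\}$ | $\ln(K\ln T)$ | $\min\{2^{K/4},T^{1/40}\}$ | $48^K\ln^3T$ |
| losses in $[0,1]$ | $\ln(K\ln T)$ | $\min\{2^{K/4},T^{1/40}\}$ | $(K\ln T)^{O(K)}$ |

### 1.1 Related work

Bounds in terms of the variance of the losses under $w_t$ are due to Cesa-Bianchi et al. (2007), and are attained by AdaHedge (de Rooij et al., 2014). The form (1) is due to Gaillard et al. (2014). AdaNormalHedge (Luo and Schapire, 2015) has a weaker bound with $|r_t^k|$ in place of $(r_t^k)^2$. Later second-order methods include those of Chen et al. (2021), Freund et al. (2026) and Luo (2026). All of these use their own past predictions.

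The closest lower bound we know is by Mourtada and Gaïffas (2019). They show that one order-blind strategy, Hedge with a decreasing learning rate, misses the fast rates that (1) implies. Our bounds cover all order-blind strategies. They differ from space lower bounds (Srinivas et al., 2022), since our learner may store every loss vector. The preprint arXiv:2612.28764 asks a different question about order, namely for which losses gradient updates are order-invariant.

Our upper bounds build on known devices. Random reweighting of past rounds appears in van Erven et al. (2014) and, with Gaussian weights among others, in Wei (2026). We analyse it by smoothing, following Abernethy et al. (2014). Our regularized leader uses binary entropies, as Component Bayes does (Koolen and van Erven, 2015), and a linear correction in the spirit of Steinhardt and Liang (2014).

**Outline.** Section 2 develops the main tool for the lower bounds. Section 3 treats two loss values and Section 4 treats three or more. Section 5 lists open problems. Proofs not given in the text are in Appendix A.

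## 2. *Entry Costs*: a Tool for Order-blind Strategies

Let $K\ge2$ and $T\ge3$, and let the losses lie in a set $\mathcal L$ with $\{0,1\}\subseteq\mathcal L\subseteq[0,1]$. An order-blind strategy is any map from finite multisets of loss vectors to distributions on experts. It may depend on $K$, $T$ and $\mathcal L$. Besides $V_T^k$ we consider

$$A_T^k=\sum_t|r_t^k|,\qquad D_T^k=\sum_t\sum_jw_t^j|\ell_t^j-\ell_t^k|,\qquad \bar V_T=\sum_t\operatorname{Var}_{j\sim w_t}(\ell_t^j).$$

These satisfy $V\le A\le D$ and $\bar V\le D$. For $Q\in\{V,A,D,\bar V\}$, a strategy has *$Q$-overhead* $C$ if $R_T^k\le\sqrt{CQ_T^k}+C$ for every $k$ and every loss sequence. Let $C_Q(\mathcal L)$ be the infimum of the $Q$-overheads of order-blind strategies. A lower bound for a larger $Q$ is a stronger statement.

We use three elementary facts.

* The guarantee also holds at every time before $T$. To see this, pad with zero vectors.
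* $C_Q$ is non-decreasing in $K$. To see this, make surplus experts copies of one expert and merge their weights.
* $C_Q\ge1/8$. In the first round, give loss $0$ to an expert of weight at most $1/2$ and loss $1$ to the rest. Then $1/2\le\sqrt C+C$.

**Signed losses and scales.** In this section losses lie in $\{-1,0,1\}^K$. The map $\ell\mapsto(\mathbf 1+\ell)/2$ turns a strategy for $\{0,\frac12,1\}$ into one for signed losses, and at most doubles its $A$- or $D$-overhead. If only signed indicator vectors $\pm\mathbf 1_G$ occur, a strategy for $\{0,1\}$ suffices, since replacing $-\mathbf 1_G$ by $\mathbf 1-\mathbf 1_G$ changes none of $R$, $A$ and $D$.

Let $q$ be a sufficiently large integer, let $1\le N\le2^{18}q^4$, and set

$$n=q^{76},\qquad S=q^{68},\qquad M=q^{51},\qquad\Gamma=2q\sqrt{Nn}=O(q^{41}).$$

Suppose that $T\ge2^{19}q^{80}$ and that an order-blind strategy has $Q$-overhead $q^2$, where $Q$ is $A$ or $D$. The symbol $\varepsilon$ stands for $q^{36}$ times an absolute constant, which may change from line to line.

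Call a random loss sequence *quiet for $k$* if $\mathbb E\,Q^k=O(q^{70})$. By Jensen's inequality,

$$\mathbb E\,R^k\le\varepsilon\quad\text{on every sequence that is quiet for }k.\tag{3}$$

**Pushes and noise.** Fix a family of $O(q^2)$ non-empty sets of experts, called *groups*, that includes all singletons. A *push* of group $G$ is the loss vector $-\mathbf 1_G$, and a *pull* is $+\mathbf 1_G$. Against a member of $G$, a push causes regret $1-w(G)$ and a pull causes regret $w(G)-1$.

Fix also $N$ vectors $x_a\in\{-1,0,1\}^K$, called *types*. A *noise round* of type $a$ is $\pm x_a$ with a fresh fair sign, so it causes zero expected regret. A *level* is a vector $\nu$ of $N$ integers in $[0,3n/2]$, which counts the noise rounds of each type. Experts $j$ and $k$ are *tied on $\nu$* if $x_a^j=x_a^k$ whenever $\nu_a>0$.

**The opening.** Every sequence in this construction begins as follows. Draw $s_G$ uniformly from $\{1,\dots,S\}$, independently for each group. Present $s_G$ pushes and $s_G$ pulls of each $G$, in an order that maximizes the learner's loss. This takes $O(q^{70})$ rounds and gives every expert total loss zero.

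The learner's loss on the opening is always at least $-\varepsilon$. To see this, fix the $s_G$ and present the groups one at a time, each in uniformly random order. When $j$ rounds of group $G$ remain, the next loss has conditional mean $b\mathbf 1_G$, where $b$ is the average of the remaining signs. The signs are centred and negatively correlated, so $\mathbb E|b|\le j^{-1/2}$. The expected loss is therefore at least $-O(q^2\sqrt S)=-\varepsilon$, and the maximizing order gives no less.

All our sequences have at most $\frac32Nn+O(q^{70})\le T$ rounds, and each round adds at most $2$ to $Q^k$. Hence

$$\text{the regret accumulated after the opening never exceeds }\Gamma.\tag{4}$$

**Entry costs.** Let $p_G(y,\nu)$ be the expectation of $1-w(G)$ on the random multiset consisting of the opening, noise of level $\nu$, and $y$ further pushes of $G$. Let $Y$ be uniform on $\{0,\dots,M-1\}$. The *entry cost* of $G$ is

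$$\sigma_G(\nu)=\mathbb E\sum_{y<Y}p_G(y,\nu).$$

It is the regret the learner pays while being pushed onto $G$. We write $\sigma_k$ for $\sigma_{\{k\}}$. Applying (4) to noise followed by $M$ pushes gives $\sum_{y<M}p_G(y,\nu)\le\Gamma$. Therefore

$$0\le\sigma_G(\nu)\le\Gamma,\qquad\mathbb E\,p_G(Y,\nu)\le\Gamma/M=O(q^{-10}).\tag{5}$$

A *visit* to $G$ from level $\nu$ to level $\nu'\ge\nu$ draws a fresh copy of $Y$. It presents $Y$ pushes of $G$, then the noise $\nu'-\nu$ with the types in a fixed order, and then $Y$ pulls of $G$. A *tour* consists of the opening, $O(q^2)$ consecutive visits starting from level $0$, and possibly an ending of $O(M)$ rounds chosen independently of what came before.

**Lemma 1.** *In a tour, a visit to $G$ from $\nu$ to $\nu'$ adds at least $\sigma_G(\nu)-\sigma_G(\nu')-\varepsilon$ to the expected regret against every expert. If all members of $G$ are tied with $k$ on $\nu'-\nu$, it adds $O(q^{70})$ to $\mathbb E\,D^k$.*

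*Proof.* Condition on all copies of $Y$. At any time the visits have completed $O(q^2M)$ push–pull pairs. In the multiset, these pairs only shift the uniform counts $s_G$, which are independent of the noise. Deleting them changes the law of the multiset by

$$O(q^2M/S)=O(q^{-15})\quad\text{in total variation.}\tag{6}$$

Over $O(M)$ rounds, including those of an ending, the resulting errors total at most $\varepsilon$.

Up to this error, the pushes contribute $\sigma_G(\nu)$ to the expected regret against a member of $G$. The noise contributes zero. The pulls contribute $-\mathbb E\sum_{y=1}^Yp_G(y,\nu')\ge-\sigma_G(\nu')-1$. Every expert has expected loss zero over the visit, so the same total applies to all of them.

For the second claim, the pushes and pulls add at most $2M$ to $D^k$. Each of the $O(q^{80})$ noise rounds adds at most $2(1-w(G))$, which has expectation $O(q^{-10})$ by (5) and (6). ∎

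**Lemma 2 (Irrelevant Rounds).**

*(a) We have $\sigma_k(0)\le\varepsilon$. If $\nu'\ge\nu$ and $j,k$ are tied on $\nu'-\nu$, then*

$$\big|(\sigma_k-\sigma_j)(\nu')-(\sigma_k-\sigma_j)(\nu)\big|\le\varepsilon.$$

*(b) If all members of $G$ are tied with $k$ on $\nu$, then $\sigma_k(\nu)\le\sigma_G(\nu)+\varepsilon$.*

*Proof.* For (a), visit $k$ from $0$ to $\nu$, visit $j$ from $\nu$ to $\nu'$, and end with $Y$ pushes of $k$. By Lemma 1 this tour is quiet for $k$, so (3) gives

$$\sigma_k(0)-\sigma_k(\nu)+\sigma_j(\nu)-\sigma_j(\nu')+\sigma_k(\nu')\le\varepsilon.$$

Taking $\nu=\nu'=0$ proves the first claim. Dropping $\sigma_k(0)\ge0$ gives one side of the second, and exchanging $j$ and $k$ gives the other.

For (b), visit $G$ from $0$ to $\nu$ and end with $Y$ pushes of $k$. This tour is also quiet for $k$, so $\sigma_G(0)-\sigma_G(\nu)+\sigma_k(\nu)\le\varepsilon$. ∎

**Discussion.** Lemma 2 says that rounds on which two experts agree can hardly affect the learner's preference between them. The opening makes the proof possible. After it, an order-blind learner cannot tell whether it is being pushed onto a group or pulled off it. So it cannot leave a group more profitably than it would enter it at the same level. A learner that remembers the order is not bound in this way.

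## 3. Two Loss Values

### 3.1 The Bootstrap

Let $L_t=\sum_{s\le t}\ell_s$ and $\alpha=1+2\sqrt{\ln T}$. The *bootstrap* plays

$$w_{t+1}^j=\Pr\big(j=\arg\min_i\,(L_t^i+Z^i)\big),\qquad Z\sim\mathcal N(0,\Sigma_t),\qquad\Sigma_t=K\alpha^4I+\sum_{s\le t}\ell_s\ell_s^\top.$$

This is the law of the leader when each past round receives an independent $\mathcal N(1,1)$ weight and each expert receives some independent noise. It is order-blind. Its regret is governed by the mean absolute deviations $\delta_t=\min_c\sum_jw_t^j|\ell_t^j-c|$.

**Theorem 3 (Bootstrap).** *For all losses in $[0,1]^K$ and every expert $k$,*

$$R_T^k\le8\alpha\sqrt{2K\ln(1+T)\sum_t\delta_t^2}+\alpha^2\sqrt{2K\ln K}+8.$$

Since $\sum_t\delta_t^2\le\bar V_T$, we get $C_{\bar V}([0,1])=O(K\ln^2T)$. If the coordinates of $\ell_t$ take at most two values, then $\delta_t\le\sum_jw_t^j|\ell_t^j-\ell_t^k|=|r_t^k|$ for every $k$. So $C_V=O(K\ln^2T)$ both for binary losses and for two experts with arbitrary losses.

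### 3.2 The Dependence on the Number of Experts

The factor $K$ is needed even for $D$, which gives the weakest of the four guarantees.

**Theorem 4 (Linear Lower Bound).** $C_D(\{0,1\})=\Omega(\min\{K,T^{1/40}\})$.

In the proof the experts behave on the noise rounds like threshold classifiers on $N$ points with random labels. Neighbouring thresholds disagree on only one point. By Lemma 2 the learner must treat each point as a fresh problem, and it accumulates regret of order $N\sqrt n$ in about $Nn$ rounds.

Both $R$ and $D$ are linear in the weights. So Theorem 4 also covers randomized order-blind strategies whose guarantee holds in expectation: apply it to their mean weights.

### 3.3 The Dependence on the Horizon

**Theorem 5 (Two Experts).** *For $K=2$, both $C_V(\{0,1\})$ and $C_V([0,1])$ are $\Theta(\ln^2T)$.*

For two experts the bootstrap is thus optimal among order-blind strategies, up to a constant factor.

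## 4. Three or More Loss Values

With three values, a learner can match a middle expert by splitting its weight between the two extremes. Then $V^k$ stays small although the learner does not follow $k$, and (1) still demands small regret against $k$. We show that an order-blind learner must therefore give middle experts a bonus, and that it must do so separately for exponentially many types of round.

### 4.1 The Bonus

Return to the setting of Section 2, with $Q=A$ and $N=2^m$. Take $2m+3$ experts, named $0$, $+$, $-$ and $i^+,i^-$ for $i=1,\dots,m$. The groups are the singletons. The types are indexed by $a\in\{0,1\}^m$:

$$x_a^0=0,\qquad x_a^\pm=\pm1,\qquad x_a^{i^\pm}=\pm a_i.$$

All types look the same to the experts $0$, $+$ and $-$. The other experts serve as labels. Define the *bonus* of the middle expert by

$$\beta(\nu)=\sigma_+(\nu)+\sigma_-(\nu)-2\sigma_0(\nu).$$

**Lemma 6.** *For every type $a$ there is a level $\nu$, supported on $a$ alone, with $\beta(\nu)\ge q^{37}/64-\varepsilon$.*

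The labels prevent the learner from sharing one bonus between types.

**Lemma 7.** *Suppose $\nu'$ is supported on types with $a_i=1$ and $\nu''$ on types with $a_i=0$. Then $|\beta(\nu'+\nu'')-\beta(\nu')-\beta(\nu'')|\le\varepsilon$.*

*Proof.* Expert $h=i^+$ is tied with $+$ on $\nu'$ and with $0$ on $\nu''$. Writing $\approx$ for equality up to $\varepsilon$, Lemma 2(a) gives

$$(\sigma_+-\sigma_h)(\nu'+\nu'')\approx(\sigma_+-\sigma_h)(\nu'')\approx(\sigma_+-\sigma_0)(\nu''),$$

$$(\sigma_h-\sigma_0)(\nu'+\nu'')\approx(\sigma_h-\sigma_0)(\nu')\approx(\sigma_+-\sigma_0)(\nu').$$

Adding these shows that $\sigma_+-\sigma_0$ is additive up to $\varepsilon$. The same argument with $i^-$ handles $\sigma_--\sigma_0$. ∎

The total bonus therefore grows like $N$, while the bound (5) grows only like $\sqrt N$.

**Theorem 8 (Exponential Lower Bound).** *For $\mathcal L\supseteq\{0,\frac12,1\}$,*

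$$C_V(\mathcal L)\ge C_A(\mathcal L)=\Omega\big(\min\{2^{K/4},T^{1/40}\}\big).$$

### 4.2 Cell Leader

A separate bonus for each type is also enough. Given a loss vector $\ell$, rank the experts by increasing loss, breaking ties by index. For $i=1,\dots,K-1$, let $U_i$ be the set of experts of rank above $i$, and let $g_i$ be the gap between the losses of ranks $i$ and $i+1$. Up to an irrelevant constant vector, $\ell=\sum_ig_i\mathbf 1_{U_i}$.

Set all gaps below $1/(KT)$ to zero and call the resulting vector $\ell'$. Round each remaining gap up to a power of two $\bar g_i$, with $\bar g_i=0$ for the deleted gaps. The *cell* $c$ of $\ell$ consists of its ranking and its rounded gaps. The number $P$ of cells of vectors in $\mathcal L^K$ satisfies

$$P\le\min\big\{|\mathcal L|^K,\ K!\,(2+\log_2(KT))^K\big\}.$$

Let $H$ be the binary entropy in nats, and put $\kappa=12+\ln T$ and $n_0=(4^K\kappa)^2$. Let $n_t^c$ count the rounds up to $t$ in cell $c$. Define

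$$\psi_c(u)=\sum_{i=1}^{K-1}\bar g_i\Big(4^i\kappa\,u(U_i)-H\big(u(U_i)\big)\Big),\qquad F_t(u)=\sum_{s\le t}u^\top\ell'_s+\sum_c\sqrt{n_0+n_t^c}\;\psi_c(u).$$

*Cell Leader* plays as $w_{t+1}$ the minimizer of $F_t$ on the simplex, choosing the one of least norm if there are several. It is order-blind. The increasing slopes $4^i$ make the linear part of $\psi_c$ a convex function of an expert's loss, and this supplies the bonus.

**Theorem 9 (Cell Leader).** *Cell Leader has $V$-overhead $O(16^KP\ln^3T)$. In particular,*

$$C_V(\{0,\tfrac12,1\})=O(48^K\ln^3T)\qquad\text{and}\qquad C_V([0,1])\le(K\ln T)^{O(K)}.$$

Theorems 5, 8 and 9, together with the trivial bound $C_V\le T$, prove (2) uniformly over $K\ge2$ and all $T$ above an absolute constant.

**Discussion.** Cell Leader takes exponential time, and its purpose is to show that Theorem 8 has the right form. It also shows that for each fixed $K$ the price of forgetting the order is only polylogarithmic in $T$.

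The exponential price comes from cancellation inside $r_t^k=\sum_jw_t^j(\ell_t^j-\ell_t^k)$. Moving the absolute value inside this sum turns $A$ into $D$, and Theorem 3 then lowers the overhead to $O(K\ln^2T)$.

## 5. Conclusion and Future Work

The two kinds of adaptivity in Squint need different information. Quantile bounds can be obtained from the unordered sample. Second-order bounds with logarithmic overhead cannot, even for a learner that keeps the whole sample and has unlimited computation.

Several gaps remain. For losses in $[0,1]$ and long horizons we have not decided between $2^{\Omega(K)}$ and $(K\ln T)^{O(K)}$. For binary losses we have shown that $K$ and $\ln^2T$ are each necessary, but not that their product is. The exponent $1/40$ and the constants are not optimized, so Theorems 4 and 8 say little at practical horizons.

Finally, AdaHedge escapes Theorem 4 by keeping one order-dependent number, while Squint keeps one per expert. It would be interesting to know how many such numbers (1) needs when the multiset is available for free.

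## Appendix A. Proofs

### A.1 Theorem 3

Let $\Phi_t=\mathbb E\min_j(L_t^j+Z^j)$ with $Z\sim\mathcal N(0,\Sigma_t)$. Then $\Phi_T\le L_T^k$. The usual bound on a Gaussian maximum gives $\Phi_0\ge-\alpha^2\sqrt{2K\ln K}$.

Fix a round with $\ell=\ell_t\ne0$; other rounds contribute nothing. Let $Z\sim\mathcal N(0,\Sigma_{t-1})$ and put

$$h(x)=\mathbb E\min_j(L_{t-1}^j+x\ell^j+Z^j),\qquad d_t=\ell^\top\Sigma_{t-1}^{-1}\ell\le\alpha^{-4}.$$

Ties have probability zero, so $h'(x)\in[0,1]$ is the expected value of $\ell$ at the minimizing index. In particular $h'(0)=w_t^\top\ell$. With $\xi\sim\mathcal N(1,1)$ we have $\Phi_{t-1}=h(0)$ and $\Phi_t=\mathbb Eh(\xi)$. Hence

$$w_t^\top\ell-(\Phi_t-\Phi_{t-1})=\mathbb E\int_0^\xi\big(h'(0)-h'(x)\big)\,dx.\tag{7}$$

Let $J$ minimize $L_{t-1}^j+Z^j$, let $c\in[0,1]$ attain $\delta_t$, and let $\zeta=\ell^\top\Sigma_{t-1}^{-1}Z/\sqrt{d_t}\sim\mathcal N(0,1)$. Shifting the Gaussian measure by $x\ell$ gives

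$$h'(x)-h'(0)=\mathbb E\big[(\ell^J-c)(e^y-1)\big],\qquad y=x\sqrt{d_t}\,\zeta-x^2d_t/2.$$

Suppose $|x|\le\alpha$, so that $|x|\sqrt{d_t}\le1/\alpha$. On the event $|\zeta|\le\alpha$ we have $|y|\le2\alpha|x|\sqrt{d_t}\le2$, and so $|e^y-1|\le4|y|$. The complementary event contributes at most

$$\Pr(|\zeta|>\alpha)+\Pr\big(|\zeta+x\sqrt{d_t}|>\alpha\big)\le4e^{-(\alpha-1)^2/2}=4/T^2.$$

Thus $|h'(x)-h'(0)|\le8\alpha|x|\sqrt{d_t}\,\delta_t+4/T^2$ for $|x|\le\alpha$.

Now $\mathbb E\xi^2=2$ and $\Pr(|\xi|>\alpha)\le2/T^2$, so $\mathbb E[|\xi|;\,|\xi|>\alpha]\le2/T$. It follows that (7) is at most $8\alpha\sqrt{d_t}\,\delta_t+8/T$. Finally, the standard determinant argument gives

$$\sum_td_t\le2\sum_t\ln(1+d_t)=2\ln\frac{\det\Sigma_T}{\det\Sigma_0}\le2K\ln(1+T).$$

Sum (7) over $t$ and apply Cauchy–Schwarz. ∎

### A.2 Theorem 4

Take $q=\lfloor c\min\{K^{1/2},T^{1/80}\}\rfloor$ for a small absolute constant $c$. If $q$ is below the absolute constant required in the argument, the theorem follows from $C_D\ge1/8$. Otherwise we assume $D$-overhead $q^2$ and derive a contradiction.

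Let $N=401q^2$. Use experts $0,\dots,N$ and types $x_a=\mathbf 1_{\{a,\dots,N\}}$ for $a=1,\dots,N$. The groups are the singletons and the pairs $G_a=\{a-1,a\}$. All loss vectors are then signed indicators. The members of $G_a$ are tied on every type except $a$. Let $\nu^a$ be the level with $n$ rounds of each of the types $1,\dots,a$ and none of the others.

**One type.** We claim that

$$2\sigma_{G_a}(\nu^a)\le\sigma_{a-1}(\nu^a)+\sigma_a(\nu^a)-\tfrac12\sqrt n+\varepsilon.\tag{8}$$

For $k\in G_a$, consider the tour that visits $k$ from $0$ to $\nu^a$. Its ending is $Y$ pushes of $G_a$, followed by $\sqrt n$ copies of $x_a$ if $k=a-1$, or of $-x_a$ if $k=a$. Let $\tau_k$ be the expected regret against $k$ in these last $\sqrt n$ rounds. The tour is quiet for $k$, so

$$-\sigma_k(\nu^a)+\sigma_{G_a}(\nu^a)+\tau_k\le\varepsilon.\tag{9}$$

Let $f(i,j)\in[0,1]$ be the expectation of $w^\top x_a$ on the multiset consisting of the opening, noise $\nu^{a-1}$, $Y$ pushes of $G_a$, $i$ copies of $x_a$ and $j$ copies of $-x_a$. With $B\sim\mathrm{Bin}(n,\frac12)$, (6) gives

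$$\tau_{a-1}+\tau_a\ge\sum_{y<\sqrt n}\mathbb E\big[1+f(B+y,n-B)-f(B,n-B+y)\big]-\varepsilon.$$

Both pairs of arguments sum to $n+y$. Their total variation distance is therefore that of $B+y$ and $B$, which by unimodality is at most $y\max_i\Pr(B=i)\le y/\sqrt n$. So the sum is at least $\sqrt n/2$. Adding the two instances of (9) proves (8).

**All types.** Consider the tour that visits $G_a$ from $\nu^{a-1}$ to $\nu^a$ for $a=1,\dots,N$. By Lemma 1, Lemma 2(b) and (8), visit $a$ adds expected regret at least

$$\sigma_{a-1}(\nu^{a-1})-\sigma_a(\nu^a)+\tfrac12(\sigma_a-\sigma_{a-1})(\nu^a)+\tfrac14\sqrt n-\varepsilon.$$

By Lemma 2(a) we may replace $\nu^a$ by $\nu^N$ in the third term. The sum over $a$ then telescopes, and is at least

$$N\big(\tfrac14\sqrt n-\varepsilon\big)-\tfrac12(\sigma_0+\sigma_N)(\nu^N)\ge\tfrac15N\sqrt n-\Gamma.$$

Here we used (5) and $\sqrt n=q^{38}$. By (4) the sum is at most $\Gamma=2q\sqrt{Nn}$. Hence $N\le400q^2$, a contradiction. ∎

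### A.3 Theorem 5

The upper bound follows from Theorem 3. For the lower bound, take an order-blind strategy with $V$-overhead $C$. We may assume that $T$ is large and $C\le T^{1/4}$.

Write $z_t=w_t^2$ for the weight of the second expert. Let $s_t=+1$ denote the loss vector $(0,1)$ and $s_t=-1$ the loss vector $(1,0)$. The excess losses over the two experts are $s_tz_t$ and $s_t(z_t-1)$. By order-blindness, $z_{t+1}$ is a function of $t$ and $X_t=\sum_{i\le t}s_i$.

A sequence of thresholds $\vartheta_t$ defines a *walk*: choose $s_t=+1$ exactly when $z_t\ge\vartheta_t$. Lowering all thresholds can only raise $X_t$. Indeed, two walks at the same position see the same prediction, and two walks at different positions are at least $2$ apart.

Let $\eta_t=(t+\sqrt T)^{-1/2}$ for $t\le T$ and $\eta_{T+1}=0$. For large $T$ we have $\frac13\ln T\le\sum_t\eta_t^2\le\ln T$. For $\theta\in[T^{1/8},\frac12T^{1/4}]$, consider the walks $X^\theta$ and $\tilde X^\theta$ with thresholds $\theta\eta_t\le\frac12$ and $1-\theta\eta_t$ respectively.

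On the first walk put $W^\theta=\sum_t|z_t-\theta\eta_t|$. Then

$$R_T^1=W^\theta+\theta\sum_t\eta_ts_t,\qquad V_T^1\le2W^\theta+2\theta^2\ln T.$$

The guarantee and $\sqrt{2CW^\theta}\le W^\theta/2+C$ give

$$\tfrac12W^\theta+\theta\sum_t\eta_ts_t\le2C+\theta\sqrt{2C\ln T}.$$

The same argument for the second expert on the second walk bounds $-\theta\sum_t\eta_t\tilde s_t$ by the same right-hand side. Add the two, sum by parts, and use $C/\theta\le\sqrt C$. This yields

$$\frac{W^\theta}{2\theta}+\sum_{t=1}^T(\eta_t-\eta_{t+1})(X_t^\theta-\tilde X_t^\theta)\le\Xi,\qquad\text{where }\Xi=7\sqrt{C\ln T}.\tag{10}$$

Every term on the left is non-negative.

Let $\Lambda_t$ be $X_t^\theta-\tilde X_t^\theta$ at $\theta=T^{1/8}$. Put $U=\frac18\ln T-\ln2$ and $\lambda_t=\Lambda_t+1+U$. We have $\eta_t-\eta_{t+1}\ge\eta_{t+1}^3/2$ and $\sum_t\eta_t^3\le2T^{-1/4}$. So for large $T$, (10) implies

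$$\sum_{t=0}^{T-1}\eta_{t+1}^3\lambda_t\le3\Xi.\tag{11}$$

Now draw $\ln\theta$ uniformly from its range, which has length $U$. Every $X_t^\theta$ lies between the two extreme walks, so $z_{t+1}$ takes at most $\Lambda_t+1$ values as $\theta$ varies. With probability at least $\frac12$, the logarithm of $\theta\eta_{t+1}$ is at distance at least $U/(4\lambda_t)\le\frac14$ from the logarithms of all these values. In that case $|z_{t+1}-\theta\eta_{t+1}|\ge\theta\eta_{t+1}U/(8\lambda_t)$. Taking expectations in $W^\theta/\theta\le2\Xi$ gives

$$\sum_{t=0}^{T-1}\frac{\eta_{t+1}}{\lambda_t}\le\frac{32\,\Xi}U.\tag{12}$$

By Cauchy–Schwarz, (11) and (12) give $(\sum_t\eta_t^2)^2\le96\,\Xi^2/U=O(C)$. Hence $C=\Omega(\ln^2T)$. ∎

### A.4 Lemma 6

Write $x=x_a$ and $\gamma=2q\sqrt n=2q^{39}$. As in (4), the regret accumulated in at most $n$ rounds after the opening is at most $\gamma$. Fix the opening for now. Let $z(i,j)=w^\top x$, where $w$ is the prediction after the opening, $i$ copies of $x$ and $j$ copies of $-x$.

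**The learner is often undecided.** For $|\theta|\le\frac14$, the *$\theta$-walk* starts at $(0,0)$, and presents $x$ if $z\ge\theta$ and $-x$ otherwise. After $t\le n$ steps, let $X_t=i-j$ and let $W_t$ be the sum of $|z-\theta|$ over those steps. The learner has lost $W_t+\theta X_t$, and one of the experts $\pm$ has lost $-|X_t|$. So $W_t+\frac34|X_t|\le\gamma$, and in particular

$$W_t\le\gamma,\qquad|X_t|\le2\gamma.\tag{13}$$

Call $(i,j)$ *undecided* if $|i-j|\le2\gamma$ and $|z(i,j)|\le\frac12$. Let $b_t$ count the undecided points with $i+j=t$.

Draw $\theta$ uniformly from $[-\frac14,\frac14]$. With probability at least $\frac12$, it is at distance at least $1/(8(b_t+1))$ from the values of $z$ at all these $b_t$ points. At any other point that a walk can occupy at time $t$, we have $|z-\theta|\ge\frac14$. Hence

$$\gamma\ge\mathbb EW_n\ge\sum_{t<n}\frac1{16(b_t+1)},\qquad\text{and by convexity}\qquad\frac1n\sum_{t<n}b_t\ge\frac n{16\gamma}-1.\tag{14}$$

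**Undecided points cause regret.** From now on let $(i_t,j_t)$, $X_t$ and $W_t$ refer to the $0$-walk. Define

$$\rho_+(t)=\sum_{y=0}^{4\gamma}\big(1-z(i_t,j_t+y)\big),\qquad\rho_-(t)=\sum_{y=0}^{4\gamma}\big(1+z(i_t+y,j_t)\big).$$

Thus $\rho_\pm(t)$ is the regret against expert $\pm$ on a run of $4\gamma+1$ copies of $\mp x$ that starts at $(i_t,j_t)$. All terms are non-negative, and a term at an undecided point is at least $\frac12$.

Every undecided point $(i,j)$ with $i+j<n$ occurs in one of these sums with $t<n$. To see this, let $t$ be the first time at which $i_t=i$ or $j_t=j$. Then $i_t\le i$ and $j_t\le j$, so $(i,j)$ lies on a straight run from $(i_t,j_t)$. Its distance is $|(i-j)-X_t|\le4\gamma$.

So $\sum_{t<n}(\rho_+(t)+\rho_-(t))\ge\frac12\sum_{t<n}b_t$. Averaging over the opening and using (14), we find a fixed $t<n$ with

$$\mathbb E\big[\rho_+(t)+\rho_-(t)\big]\ge\frac n{32\gamma}-\frac12=\frac{q^{37}}{64}-\frac12.\tag{15}$$

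**The bonus must cover this regret.** Let $\nu$ be the level with $u=t+14\gamma\le3n/2$ rounds of type $a$ and no others. Independently of the opening, draw $B\sim\mathrm{Bin}(u,\frac12)$ conditioned on $|B-u/2|\le\gamma$. By Hoeffding's inequality, conditioning changes the law by at most $2e^{-q^2}$ in total variation. By symmetry, $\mathbb EB=u/2$.

With independent copies $Y$ and $Y'$, present the following sequence:

1. The opening.
2. The first $t$ steps of the $0$-walk, and then $4\gamma+1$ copies of $-x$.
3. $Y$ pushes of expert $+$.
4. Copies of $x$ and then of $-x$, until their counts are $B$ and $u-B$.
5. $Y$ pulls of expert $+$.
6. $Y'$ pushes of expert $0$.

Stage 4 is possible because, by (13), both counts are at most $t/2+6\gamma$ after stage 2, and both targets are at least that large. It takes fewer than $10\gamma$ rounds.

We bound the expected regret against expert $+$ in stages 1 to 5. Stage 1 contributes at least $-\varepsilon$. Stage 2 contributes $\mathbb E[W_t-X_t+\rho_+(t)]$, and $W_t\ge0$. Stage 3 contributes at least zero.

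For a round of stage 4, let $\mu$ be the current multiset without the pushes of stage 3. It is independent of $Y$. Consider presenting $\mu$ in the order above and only then pushing $+$ for $M$ rounds. Between the opening and these pushes, the regret against $+$ is at least $-22\gamma$. So by (4), the values of $1-w^+$ during the pushes sum to at most $\Gamma+22\gamma$. By order-blindness, the original round therefore has $\mathbb E[1-w^+]=O(q^{-10})$. Its regret is at least $-2(1-w^+)$, so stage 4 contributes at least $-O(q^{29})$.

After stage 4, the copies of $\pm x$ have the law of noise of level $\nu$, up to $2e^{-q^2}$, and are independent of the opening. As in Lemma 1, stage 5 contributes at least $-\sigma_+(\nu)-\varepsilon$.

At this point experts $+$ and $0$ both have expected cumulative loss zero, so the same total applies to expert $0$. By (6), stage 6 adds at least $\sigma_0(\nu)-\varepsilon$ to the expected regret against $0$.

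The sequence is quiet for $0$. The $0$-walk adds only $W_t\le\gamma$ to $A^0$, and there are $O(q^{70})$ other rounds. By (3),

$$\mathbb E\big[\rho_+(t)-X_t\big]\le\sigma_+(\nu)-\sigma_0(\nu)+\varepsilon.$$

Repeat the argument with the same $0$-walk, a run of $x$, and expert $-$. This gives

$$\mathbb E\big[\rho_-(t)+X_t\big]\le\sigma_-(\nu)-\sigma_0(\nu)+\varepsilon.$$

Add the two inequalities and use (15). ∎

### A.5 Theorem 8

Take $q=\lfloor c\min\{2^{K/8},T^{1/80}\}\rfloor$ for a small absolute constant $c$. As in Theorem 4, we may assume that $q$ is large. Choose $N=2^m\in[2^{17}q^4,2^{18}q^4)$. For small $c$ we have $2m+3\le K$ and $2^{19}q^{80}\le T$.

Suppose an order-blind strategy has $A$-overhead $q^2/2$ on $\{0,\frac12,1\}$, and hence $q^2$ on signed losses. For each type take the level given by Lemma 6, and let $\nu$ be the sum of these levels.

Split the types by their first bit, split each half by the second bit, and so on. Lemma 7 applies at each of the $N-1$ splits. Therefore

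$$\beta(\nu)\ge N\big(q^{37}/64-\varepsilon\big)\ge Nq^{37}/65.$$

But (5) gives $\beta(\nu)\le2\Gamma=4\sqrt N\,q^{39}$. So $N\le260^2q^4<2^{17}q^4$, a contradiction. ∎

### A.6 Theorem 9

Replacing $\ell_t$ by $\ell_t'$ changes each $r_t^k$ by at most $1/T$. It therefore changes $R_T^k$ and $\sqrt{V_T^k}$ by at most $1$, and it suffices to treat the losses $\ell'_t$. Their gaps satisfy $g_i\le\bar g_i\le2g_i$ and $\sum_i\bar g_i\le2$.

Fix $k$, let $e_k$ be its unit vector, and put $\Phi_t=\min F_t-F_t(e_k)\le0$. Each $\psi_c$ varies by at most $4^K\kappa=\sqrt{n_0}$ on the simplex, so $\Phi_0\ge-n_0P$.

Consider round $t$, with cell $c$. Put

$$\lambda=\sqrt{n_0+n_{t-1}^c},\qquad\Delta_t=\sqrt{\lambda^2+1}-\lambda\in\Big[\frac1{3\lambda},\frac1{2\lambda}\Big].$$

Sums over $i$ below include only indices with $\bar g_i>0$. Let $j$ be the rank of $k$ in this round. For $i\ge j$ set $s_i=1$ and $p_i(u)=u(U_i)$. For $i<j$ set $s_i=-1$ and $p_i(u)=1-u(U_i)$. Then

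$$(u-e_k)^\top\ell_t'=\sum_ig_is_ip_i(u),\qquad\psi_c(u)-\psi_c(e_k)=\sum_i\bar g_i\big(4^i\kappa s_ip_i(u)-H(p_i(u))\big).$$

Write $p_i=p_i(w_t)$. The function $F_{t-1}$ is $-\lambda\sum_i\bar g_iH(p_i(\cdot))$ plus a finite convex function. Since $H$ has infinite slope at $0$ and $1$, we have $0<p_i<1$. Optimality of $w_t$ then gives

$$F_{t-1}(u)\ge F_{t-1}(w_t)+\lambda\sum_i\bar g_i\,\mathrm{kl}\big(p_i(u)\,\|\,p_i\big),$$

where $\mathrm{kl}$ is the binary relative entropy. Using $H(p)\le p\ln T+1/T$, we obtain

$$\Phi_t-\Phi_{t-1}\ge\sum_i\bar g_i\min_{p\in[0,1]}\big[y_ip+\lambda\,\mathrm{kl}(p\|p_i)\big]-\frac1T,\qquad y_i=\frac{s_ig_i}{\bar g_i}+\Delta_t\big(4^i\kappa s_i-\ln T\big).$$

The choice of $n_0$ ensures $|y_i|\le2\le\lambda$. The minimum equals $-\lambda\ln(1-p_i+p_ie^{-y_i/\lambda})$. Since $\ln(1+v)\le v$, and $e^{-v}\le1-v+v^2$ for $|v|\le1$, it is at least

$$p_i(y_i-y_i^2/\lambda)\ge p_i(y_i-12\Delta_t).$$

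Recalling that $\kappa=12+\ln T$, we get

$$\Phi_t-\Phi_{t-1}\ge r_t^k+\kappa\Delta_t\sum_i\bar g_i(4^is_i-1)p_i-\frac1T.$$

The slopes were chosen so that $\bar g_i(4^is_i-1)\ge(4^j-1)g_is_i$ for every $i$. For $i\ge j$ this follows from $\bar g_i\ge g_i$. For $i<j$ it follows from $\bar g_i(4^i+1)\le2g_i(4^{j-1}+1)\le g_i(4^j-1)$, as $j\ge2$. So the last sum is at least $(4^j-1)r_t^k\ge-4^K|r_t^k|$.

Summing over the rounds gives

$$R_T^k\le\sqrt{n_0}\sum_t\Delta_t|r_t^k|+n_0P+1.$$

Each cell contributes at most $\sum_{i<T}\frac1{4(n_0+i)}\le\kappa$ to $\sum_t\Delta_t^2$. By Cauchy–Schwarz,

$$R_T^k\le\sqrt{n_0P\kappa\,V_T^k}+n_0P+1,$$

and $n_0P\kappa=O(16^KP\ln^3T)$. ∎
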